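# The Cost of Selecting Blue Noise from Random Data through the Lens of Szegő's Geometric Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral analysis recommends training sets whose power spectrum is small at low frequencies. Such sets are usually built by placing points, whereas a learner can often only select among i.i.d. candidates. We determine how many candidates a prescribed spectrum costs. To obtain $N$ space-filling points whose spectrum lies below a profile $s$ at low frequencies, the number of candidates needed per selected point is $\prod_k s(k)^{-1/(2N)}$, up to logarithmic factors. This holds in every fixed dimension, for profiles of arbitrary shape and depth, and with a number of constrained frequencies proportional to $N$. Consequently, the best generalization error available from a pool is governed by the distortion-rate function of the loss spectrum. For Gaussian loss spectra, polynomial pools give a stretched-exponential error, and we find the exact constant in the exponent.

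## 1 Introduction

Kailkhura, Thiagarajan, Li and Bremer [1], building on [2], express generalization error as the integral of the sampler's power spectrum against that of the loss. They recommend a spectrum that vanishes at low frequencies, ideally together with the Poisson disk property. Their learning setup begins with i.i.d. data, but the recommended designs require the freedom to place samples anywhere. Between these two situations lies a common one, in which inputs arrive at random and we only decide which to label. We ask: *how many random inputs must be inspected before $N$ of them have a prescribed power spectrum?*

Selection from a pool is a standard heuristic for blue noise [3, 4]. Rigorous results include hyperuniform subsets of a Poisson process [5], low-discrepancy thinning [6], and kernel thinning [7]. Their error guarantees are polynomial in $N$. Recent work on stronger suppression of low frequencies moves or places the points [8, 9].

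The closest precedent for our formula is random vector balancing [10, 11]. Turner, Meka and Rigollet [11] show that $N$ standard Gaussian vectors in dimension $m=o(N)$ can be signed to have a sum of sup-norm of order $\sqrt N\,2^{-N/m}$, and no smaller. In our problem the entries are far from independent: all $m$ Fourier features of a candidate come from $d$ random numbers. Each frequency also has its own tolerance. The idea that the average log-spectrum measures information is classical. It underlies the Szegő–Kolmogorov prediction formula and reverse water-filling [12].

**Contributions and Findings**: First, we show that the cost of a spectrum is a geometric mean of Szegő type, up to logarithmic factors. The selected sets are simultaneously blue noise, Poisson disk and space-filling. Next, we derive the optimal generalization error for a given pool size. Finally, we evaluate these results for specific spectra and locate the transition from nearly linear to super-polynomial pools. We know of no earlier result giving this trade-off. The upper bound uses the spread theorem of Frankston, Kahn, Narayanan and Park [13], and does not provide an efficient algorithm.

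## 2 Preliminaries - Spectra and Pool Samplers

We work on $\mathbb T^d$ with $N=n^d$ and $n\ge4$. Constants $c,C,c_i,C_i$ are positive and depend only on $d$. We write $e(t)=e^{2\pi it}$, and $\omega_d$ is the volume of the unit ball.

**Power Spectral Density**: For $X=\{x_1,\dots,x_N\}$, let $S(k)=\sum_j e(-k\cdot x_j)$. The power spectrum of a random $X$ is $P(k)=\mathbb E|S(k)|^2/N$. We set
$$\Lambda_K=\{k\in\mathbb Z^d:0<|k|\le K\},\qquad \Lambda=\Lambda_{n/4}.$$

**Generalization Error**: Let $l\in L^2(\mathbb T^d)$ be the loss of a fixed hypothesis, with spectrum $p(k)=|\hat l(k)|^2$. For a homogeneous (translation-invariant) sampler [1, 2],
$$\mathrm{gen}=\mathbb E\Big(\frac1N\sum_j l(x_j)-\int l\Big)^2=\frac1N\sum_{k\ne0}P(k)p(k).\tag{1}$$

**Pool Samplers**: A *pool sampler with ratio* $\lambda$ draws a random number $T$ of points from an i.i.d. uniform sequence, with $\mathbb ET\le\lambda N$, and outputs $N$ of them. Points are not moved, repeated or reweighted. The sampler is *space-filling* if every point of $\mathbb T^d$ is always within $\sqrt d/n$ of its output.

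**Geometric Mean**: A *profile* is an even function $s:\Lambda\to(0,1]$. It need not be isotropic or monotone. Define
$$\mathcal G_K=\prod_{k\in\Lambda_K}s(k)^{-1/(2N)},\qquad \mathcal G=\mathcal G_{n/4}.$$
Let $\lambda^*(s)$ be the infimum of the ratios of pool samplers satisfying $P\le s$ on $\Lambda$.

## 3 Connecting Pool Size with Spectral Properties of Samples

### 3.1 A Sufficient Pool Size

We first construct a random design that meets the profile while leaving every subset of its points as unpredictable as the geometric mean allows. Let $Z=(\mathbb Z/n\mathbb Z)^d$.

**Lemma 1.** *There are random displacements $(u_z)_{z\in Z}$, with $|u_z|\le1/4$, having the following properties.*

*(a) The points $(z+u_z)/n$ always satisfy $|S(k)|^2/N\le s(k)/4$ for all $k\in\Lambda$.*

*(b) For every nonempty $I\subseteq Z$, the vector $(u_z)_{z\in I}$ has a density bounded by $\kappa^{|I|}$, where*
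$$\kappa=C\,\mathcal G\,(2+\log\mathcal G)^d(\log N)^{d/2}.$$

*Proof.* See Appendix B. ∎

Property (b) allows such a design to be found inside a random pool.

**Theorem 1.** *For every profile $s$, there is a homogeneous, space-filling pool sampler with ratio*
$$\lambda\le C\,\mathcal G\,(2+\log\mathcal G)^d(\log N)^{1+d/2}.$$
*Every output has minimum distance at least $1/(3n)$ and satisfies $|S(k)|^2/N\le s(k)$ for all $k\in\Lambda$.*

*Proof.* See Appendix C. ∎

### 3.2 A Necessary Pool Size

For the converse, we bound the probability that $N$ independent points meet the profile. Divide $\mathbb T^d$ into cubes of side $1/b$, where $b=\lceil C_1K\rceil$ and $C_1$ is a sufficiently large constant. Let $\varphi(X)$ be the fraction of these cubes containing no point of $X$.

**Lemma 2.** *Let $K\ge1$, $b\le n$ and $0\le\varphi_0\le1/4$. For $N$ independent uniform points,*
$$\Pr\Big(\sum_{k\in\Lambda_K}\frac{|S(k)|^2}{Ns(k)}\le4|\Lambda_K|,\ \ \varphi(X)\le\varphi_0\Big)\le C^N\,\mathcal G_K^{-(1-2\varphi_0)N}.$$

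*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $1\le K\le c_0n$. Every pool sampler with $P\le s$ on $\Lambda$ has ratio*
$$\lambda\ge c\,\mathcal G_K^{\,1-C(K/n)^d},$$
*where the exponent is at least $1/2$. If the sampler is space-filling, then $\lambda\ge c\,\mathcal G_K$.*

*Proof.* See Appendix E. ∎

In particular, suppose $s=1$ outside $\Lambda_{c_0n}$. Then the optimal ratio among space-filling samplers lies between $c\,\mathcal G$ and $C\,\mathcal G\,(2+\log\mathcal G)^d(\log N)^{1+d/2}$.

## 4 The Best Generalization Error from a Pool

Let $\mathrm{gen}^*(\lambda)$ be the infimum of (1) over homogeneous pool samplers with ratio $\lambda$ and $P\le1$ on $\Lambda$. The last condition says that the sampler is no worse than random sampling in this band, as is true of step blue noise. For $\theta>0$, define
$$R=\frac12\sum_{k\in\Lambda_K}\log^+\frac{p(k)}{\theta},\qquad D=\sum_{k\in\Lambda_K}\min\{\theta,p(k)\}.$$
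These are the rate and distortion, at water level $\theta$, of independent Gaussian variables with variances $p(k)$ [12].

**Theorem 3.** *Let $1\le K\le c_0n$ and $\theta>0$.*

*(a) If $\lambda\ge Ce^{R/N}(2+R/N)^d(\log N)^{1+d/2}$, then $\mathrm{gen}^*(\lambda)\le D/N+\sum_{|k|>K}p(k)$.*

*(b) If $\lambda<c\exp\big((1-C(K/n)^d)R/N\big)$, then $\mathrm{gen}^*(\lambda)\ge D/N$.*

*Proof.* For (a), take $s=\min\{1,\theta/p\}$ on $\Lambda_K$ and $s=1$ elsewhere. Then $\mathcal G=e^{R/N}$. Apply Theorem 1, and use $P\le N$ outside $\Lambda_K$.

For (b), Theorem 2 shows that $P>0$ on $\Lambda_K$, since otherwise $\mathcal G_K$ could be made arbitrarily large. Applying it with $s=P$ on $\Lambda_K$ and $s=1$ elsewhere gives $\sum_{\Lambda_K}\log(1/P(k))<2R$. Minimization over $P\in(0,1]$ shows that
$$pP+\theta\log(1/P)\ge\min\{\theta,p\}+\theta\log^+(p/\theta).$$
Summing over $\Lambda_K$ gives $\sum_{\Lambda_K}p(k)P(k)\ge D$. ∎

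Thus selection acts like a code of rate about $N\log\lambda$ for the loss spectrum.

The bound in (a) also covers learned hypotheses whose losses lie in the ellipsoid $\sum_{k\ne0}|\hat l(k)|^2/p(k)\le1$. By Cauchy–Schwarz, the largest squared error over this class is $N^{-2}\sum_{k\ne0}|S(k)|^2p(k)$, and Theorem 1 controls this quantity for every output.

## 5 Spectrum-Specific Bounds

**Step Blue Noise**: Let $s=\delta$ on $\Lambda_K$ and $s=1$ elsewhere, with $1\le K\le c_0n$ and $m=|\Lambda_K|$. Then
$$\mathcal G=\delta^{-m/(2N)}.$$
The maximal zero region of [1] is $\rho_z^*=(N/\omega_d)^{1/d}$. For large $K$, the exponent of $1/\delta$ is therefore approximately $\frac12(K/\rho_z^*)^d$.

**Profiles of Fixed Shape**: Let $s(k)=\sigma(|k|/n)$, where $\sigma:(0,1/4]\to(0,1]$ is nondecreasing, and let $n\to\infty$. Monotonicity gives $\log\mathcal G_{c_0n}\ge c\log\mathcal G$. Also, $\log\mathcal G$ is a Riemann sum for
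$$\frac12\int_{|\xi|\le1/4}\log\frac1{\sigma(|\xi|)}\,d\xi,\tag{2}$$
and by monotonicity it stays bounded exactly when (2) is finite. Hence a bounded pool ratio requires Szegő's condition that (2) be finite. Conversely, that condition gives $\lambda^*=O((\log N)^{1+d/2})$. This includes every power law $\sigma(\rho)=\rho^a$ with $a>0$.

**Zeros of Infinite Order**: Let $\sigma(\rho)=\exp(-\beta\rho^{-a})$ with fixed $a,\beta>0$. Then
$$\log\mathcal G_K=\frac\beta2\,n^{a-d}\sum_{k\in\Lambda_K}|k|^{-a}.$$
Theorem 1, together with Theorem 2 at $K=n/\log n$, gives three regimes.

| Exponent | Optimal ratio $\lambda^*$ |
|---|---|
| $a<d$ | $O((\log N)^{1+d/2})$ |
| $a=d$ | $N^{\beta\omega_d/2+o(1)}$ |
| $a>d$ | $\exp\big((\beta/2+o(1))\,N^{a/d-1}\sum_{k\ne0}\lvert k\rvert^{-a}\big)$ |

## 6 Convergence Analysis of Generalization Error

### 6.1 Analysis with Sample Size

Assume $\log\lambda/\log\log N\to\infty$ and $K=o(n)$. Fix $\gamma\in(0,1)$. For large $N$, Theorem 3(a) applies whenever $R\le(1-\gamma)N\log\lambda$, and Theorem 3(b) applies whenever $R\ge(1+\gamma)N\log\lambda$.

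Consider first the best-case loss of [1], with $p=c_l$ on $\Lambda_K$ and $p=0$ beyond it. With $m=|\Lambda_K|$ and $\theta\le c_l$, we have $R=\frac m2\log(c_l/\theta)$ and $D=m\theta$. Therefore
$$\mathrm{gen}^*(\lambda)=\frac{c_lm}{N}\,\lambda^{-(2+o(1))N/m}.$$
The first factor is the error of random sampling, and the second is the gain from selection.

Next, let $p(k)=\exp(-\beta|k|^a)$ with fixed $a,\beta>0$, and assume also that $\log\lambda=o(N^{a/d})$. Taking $\theta=e^{-\beta K^a}$ gives
$$R\sim\frac{a\beta\omega_d}{2(d+a)}K^{d+a}.$$
When $R$ is of order $N\log\lambda$, we have $K=o(n)$ and $\log N=o(K^a)$. Both $D/N$ and the tail in Theorem 3(a) are then $\exp(-(1+o(1))\beta K^a)$. Hence
$$\log\frac1{\mathrm{gen}^*(\lambda)}\sim\beta\left(\frac{2(d+a)}{a\beta\omega_d}\,N\log\lambda\right)^{a/(d+a)}.\tag{3}$$

For $a=2$, the error is the squared maximum mean discrepancy of a periodic Gaussian kernel. From $N^2$ candidates, the optimum is $\exp(-\Theta((N\log N)^{2/(d+2)}))$. For comparison, kernel thinning [7] guarantees squared discrepancy $N^{-2}$ up to logarithms for Gaussian kernels. It runs in polynomial time and does not need to know the input distribution, while our selection uses that distribution.

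### 6.2 Some Guidelines for Sample Selection

A pool provides a budget of about $2N\log\lambda$, and frequency $k$ consumes $\log(1/P(k))$ of it. The budget is best spent by making $P(k)p(k)$ constant on the frequencies where the loss is strongest. In particular, a flat step is generally the wrong target when samples are selected. The target should follow the reciprocal of the loss spectrum until it reaches one.

## 7 Conclusions

We identified the pool size required by a low-frequency spectrum and used it to find optimal generalization errors. Several questions remain. We have not removed the logarithmic factors in Theorem 1, so we do not know whether Szegő's condition suffices for a bounded ratio. We also do not prescribe the spectrum above frequency $n/4$, where our designs retain the peaks of a perturbed grid. Finally, it is open how much of (3) can be achieved in polynomial time.

# Appendix

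## A A Lemma on Quadratic Forms

The values of a profile may span many orders of magnitude. The following consequence of Sylvester's law of inertia lets us treat all levels at once, without losing a constant at each level. The *positive index* of a quadratic form is its number of positive eigenvalues.

**Lemma 3.** *Let $V_1\subseteq\dots\subseteq V_J$ be finite-dimensional real spaces, and let $q$ be a quadratic form on $V_J$. There is a subspace $U$ on which $q$ is positive definite such that, for every $j$, $\dim(U\cap V_j)$ equals the positive index of $q$ on $V_j$.*

*Proof.* If $q$ is positive definite on $U'\subseteq V_j$, then $V_j$ is the direct sum of $U'$ and its $q$-orthogonal complement in $V_j$. Positive indices add in this decomposition. Thus $U'$ extends to a positive definite subspace whose dimension is the positive index on $V_j$. Do this for $j=1,\dots,J$ in turn. No positive definite subspace of $V_j$ can have larger dimension. ∎

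Below, $\Pi_U$ denotes orthogonal projection onto $U$, and $A|_U$ denotes the compression $\Pi_UA\Pi_U$ acting on $U$.

## B Proof of Lemma 1

Let $E=(\mathbb R^d)^Z$, with Euclidean norm $\|\cdot\|$ and $\|u\|_\infty=\max_z|u_z|$. Write $\hat y(k)=\sum_wy_we(-k\cdot w/n)$, and set $\varepsilon=1/(2+\log\mathcal G)$.

**Step 1: Exact linearization.** To first order, $S(k)$ is a multiple of the longitudinal Fourier component of the displacement field [14]. We make this exact by a change of variables.

Fix a smooth, real, even function $\chi$, supported in $(-1/2,1/2)^d$ and equal to one on $|\xi|\le1/4$. Put
$$\psi(x)=\frac1N\sum_{k\in\mathbb Z^d}\chi(k/n)\,e(k\cdot x/n).$$
By Poisson summation, $\psi$ is the $n$-periodization of a fixed Schwartz function. Hence
$$\sum_{z\in Z}\sup_{|v|\le1}|\nabla\psi(z+v)|\le C.\tag{4}$$
Orthogonality of characters gives, for $k\in\Lambda$ and $x\in\mathbb R^d$,
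$$\sum_{w\in Z}\psi(w-x)\,e(-k\cdot w/n)=e(-k\cdot x/n).\tag{5}$$

Define $\Phi:E\to E$ by
$$\Phi(u)_w=u_w+\sum_{z\in Z}u_z\int_0^1\big[\psi(w-z-tu_z)-\psi(w-z)\big]\,dt.$$
If $y=\Phi(u)$ and $k\in\Lambda$, then (5) gives
$$\hat y(k)=\sum_zu_z\int_0^1e\big(-k\cdot(z+tu_z)/n\big)\,dt.$$
Take the scalar product with $-2\pi ik/n$, integrate in $t$, and use $\sum_ze(-k\cdot z/n)=0$. For the points $(z+u_z)/n$, this yields
$$S(k)=-2\pi i\,\frac kn\cdot\hat y(k),\qquad k\in\Lambda.\tag{6}$$

For $\|u\|_\infty\le1$, the $(w,z)$ block of $D\Phi(u)-\mathrm{Id}$ has norm at most $2|u_z|\sup_{|v|\le1}|\nabla\psi(w-z+v)|$. By (4) and Schur's test, $D\Phi(u)-\mathrm{Id}$ has operator norm at most $C_0\|u\|_\infty$ for both norms on $E$, where $C_0\ge1$.

Set $\eta=\sqrt\varepsilon/(8C_0)$. On $\{\|u\|_\infty\le2\eta\}$, the map $\Phi-\mathrm{Id}$ vanishes at zero and is $\sqrt\varepsilon/4$-Lipschitz in both norms. By the contraction principle, every $y$ with $\|y\|_\infty\le\eta$ has a unique preimage $u(y)$ in this set. For any two such $y,y'$,
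$$\|u(y)-u(y')-(y-y')\|\le\frac{\sqrt\varepsilon}2\,\|y-y'\|.\tag{7}$$

**Step 2: The random design.** For each pair $\pm k\in\Lambda$, let $E_k\subset E$ be the plane with orthonormal basis
$$w\mapsto\sqrt{2/N}\,\frac k{|k|}\cos(2\pi k\cdot w/n),\qquad w\mapsto\sqrt{2/N}\,\frac k{|k|}\sin(2\pi k\cdot w/n).$$
Planes belonging to different pairs are orthogonal. Let $\Sigma$ act as multiplication by $s(k)$ on $E_k$, and as the identity on the orthogonal complement of these planes.

Let $y$ be a centered Gaussian vector with covariance $\tau^2\Sigma$, where $\tau=c\eta/\sqrt{\log N}$. For small $c$, Gaussian tails and a union bound show that the event
$$\Omega=\big\{\|y\|_\infty\le\eta,\ \ \|\Pi_{E_k}y\|\le\eta\sqrt{s(k)}\text{ for all }k\in\Lambda\big\}$$
has probability at least $1/2$. Our design is $u(y)$ conditioned on $\Omega$. It satisfies $|u_z|\le2\eta\le1/4$. By (6),
$$\frac{|S(k)|^2}N=2\pi^2\frac{|k|^2}{n^2}\|\Pi_{E_k}y\|^2\le\frac{\pi^2\eta^2}8s(k)\le\frac{s(k)}4.$$
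This proves (a).

**Step 3: A subspace adapted to $I$.** Fix $I\subseteq Z$. Let $\Pi_I$ be the coordinate projection, of rank $r=d|I|$, and put
$$q(y)=\|\Pi_Iy\|^2-\varepsilon\|y\|^2.$$
For $0<t<1$, let $F_t$ be the sum of the planes $E_k$ with $s(k)\le t$. Its dimension is $m(t)=\#\{k\in\Lambda:s(k)\le t\}$, and
$$\int_0^1m(t)\,\frac{dt}t=2N\log\mathcal G.\tag{8}$$
Since $\cos^2+\sin^2=1$, we have $\operatorname{tr}(\Pi_I\Pi_{F_t}\Pi_I)=m(t)|I|/N$. Therefore at most
$$a(t)=\frac{m(t)|I|}{(1-\varepsilon)N}$$
eigenvalues of $\Pi_I\Pi_{F_t}\Pi_I$ are at least $1-\varepsilon$.

It follows that $\Pi_I\Pi_{F_t^\perp}\Pi_I$ has at least $r-a(t)$ eigenvalues greater than $\varepsilon$. The operator $\Pi_{F_t^\perp}\Pi_I\Pi_{F_t^\perp}$ has the same nonzero eigenvalues. Thus the positive index of $q$ on $F_t^\perp$ is at least $r-a(t)$. On $E$, it is exactly $r$.

The spaces $F_t^\perp$ form a finite chain whose largest member is $E$. Lemma 3 gives an $r$-dimensional subspace $U$ such that
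$$\|\Pi_Iv\|\ge\sqrt\varepsilon\,\|v\|\quad(v\in U),\qquad \dim(U\cap F_t^\perp)\ge r-a(t).\tag{9}$$
On $F_t^\perp$ we have $\Sigma^{-1}\le1/t$. By the min-max principle, at most $a(t)$ eigenvalues of $(\Sigma^{-1})|_U$ exceed $1/t$. All its eigenvalues are at least one, so (8) gives
$$\log\det\big((\Sigma^{-1})|_U\big)\le\int_0^1a(t)\,\frac{dt}t=\frac{2|I|\log\mathcal G}{1-\varepsilon}.\tag{10}$$

**Step 4: The density bound.** Condition the original Gaussian $y$ on $\Pi_{U^\perp}y$. On the resulting translate of $U$, it is Gaussian with precision matrix $\tau^{-2}(\Sigma^{-1})|_U$. By (10), its density there is at most $\tau^{-r}\mathcal G^{|I|/(1-\varepsilon)}$.

If $y,y'\in\Omega$ lie in this translate, then (7) and (9) give
$$\|\Pi_Iu(y)-\Pi_Iu(y')\|\ge\frac{\sqrt\varepsilon}2\|y-y'\|.$$
So $y\mapsto\Pi_Iu(y)$ has a $2/\sqrt\varepsilon$-Lipschitz inverse on this set. The preimage of a Borel set $A\subset\mathbb R^r$ therefore has volume at most $(2/\sqrt\varepsilon)^r\operatorname{vol}(A)$. Averaging over translates and conditioning on $\Omega$,
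$$\Pr(\Pi_Iu\in A\mid\Omega)\le2\Big(\frac2{\tau\sqrt\varepsilon}\Big)^{d|I|}\mathcal G^{|I|/(1-\varepsilon)}\operatorname{vol}(A).$$
Finally, $\mathcal G^{1/(1-\varepsilon)}\le e\,\mathcal G$ and $\tau\sqrt\varepsilon=c\varepsilon/\sqrt{\log N}$. This proves (b). ∎

## C Proof of Theorem 1

We use the following form of the main theorem of [13].

> There is an absolute constant $C_*$ with the following property. Let $\mathcal A$ be a random $N$-element subset of a finite set, with $N\ge2$. Suppose that $\Pr(J\subseteq\mathcal A)\le\alpha^{|J|}$ for every $J$. Then a set containing each element independently with probability at least $\min\{1,C_*\alpha\log N\}$ contains a member of the support of $\mathcal A$ with probability at least $1/2$.

Call an $N$-point set *good* if it has covering radius at most $\sqrt d/n$, minimum distance at least $1/(3n)$, and $|S(k)|^2/N\le s(k)$ on $\Lambda$. This property is invariant under translation.

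Subdivide each cell $(z+[-1/2,1/2)^d)/n$ into small cubes of volume $v/N$. Let $\mathcal A$ be the set of small cubes occupied by the design of Lemma 1, which has one point in each cell. That design satisfies all the conditions for goodness with uniform slack. So, for sufficiently small $v$, choosing any one point from each cube of a member of the support of $\mathcal A$ gives a good set.

A family $J$ containing two small cubes from the same cell is never contained in $\mathcal A$. For every other $J$, Lemma 1(b) gives $\Pr(J\subseteq\mathcal A)\le(\kappa v)^{|J|}$.

Set $\mu=2C_*\kappa\log N$, and take $v\le1/\mu$. Draw a batch of uniform points whose size is Poisson with mean $\mu N$. The small cubes are hit independently, each with probability
$$1-e^{-\mu v}\ge\mu v/2=C_*\kappa v\log N.$$
By the quoted theorem, the batch contains a good set with probability at least $1/2$.

Draw independent batches until this happens, and output a uniformly chosen good subset of the last batch. This sampler is homogeneous. By Wald's identity, it draws at most $2\mu N$ points in expectation. ∎

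## D Proof of Lemma 2

Put $B=b^d$ and $m=|\Lambda_K|$. We take $C_1\ge3$, so that $m\le B\le N$. Let $\mathcal T$ be the $m$-dimensional space of real trigonometric polynomials with frequencies in $\Lambda_K$, with Hilbert norm $\|f\|^2=\int|\nabla f|^2$.

**Step 1: Oscillation on the cubes.** Let $W(x)=\sum_k\chi(k/(4K))e(k\cdot x)$, so that $\nabla f=W*\nabla f$ for $f\in\mathcal T$. Define
$$H(x)=\frac{\sqrt d}b\sup_{|v|\le\sqrt d/b}|\nabla W(x+v)|.$$
The kernel $W$ is the periodization of a dilated Schwartz function, so $\|H\|_1\le CK/b$. The oscillation of $\nabla f$ on a cube $Q$ is at most $(H*|\nabla f|)(x)$ for every $x\in Q$. For sufficiently large $C_1$, Young's inequality gives
$$\frac1B\sum_Q\sup_{x,x'\in Q}|\nabla f(x)-\nabla f(x')|^2\le\frac{\|f\|^2}{100}.\tag{11}$$

**Step 2: Conditioning.** Condition on the cube containing each sample point. We may assume that the empty fraction $\varphi$ is at most $\varphi_0$. Let $O$ be the union of the occupied cubes.

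In each occupied cube, leave the point of least index free, and condition on the positions of all other points. Write the free points as $x_Q=c_Q+u_Q/b$, where $c_Q$ is the center of $Q$. The vector $u=(u_Q)$ is uniform on a unit cube $\mathcal C$ of dimension at most $dB$.

Define $\Psi(u)\in\mathcal T$ by
$$\langle\Psi(u),f\rangle=\frac b{\sqrt B}\sum_{j=1}^Nf(x_j).$$
Then $D\Psi(u)^*f=B^{-1/2}(\nabla f(x_Q))_Q$. By (11),
$$\|D\Psi(u)-D\Psi(0)\|\le\frac1{10},\qquad \|D\Psi(0)^*f\|\ge\Big(\int_O|\nabla f|^2\Big)^{1/2}-\frac{\|f\|}{10}.\tag{12}$$

Let $\Sigma$ act on $\mathcal T$ by multiplying frequency $k$ by $\tilde s(k)=s(k)K^2/|k|^2$. On the event in the lemma,
$$\langle\Sigma^{-1}\Psi,\Psi\rangle=\frac{b^2}{4\pi^2K^2B}\sum_{k\in\Lambda_K}\frac{|S(k)|^2}{s(k)}\le CN.\tag{13}$$

**Step 3: A subspace adapted to $O$.** Let $\mathcal T_t$ be spanned by the frequencies with $\tilde s(k)\le t$. For its orthonormal sine and cosine basis $(f_i)$, the sum $\sum_i|\nabla f_i(x)|^2$ is identically $\dim\mathcal T_t$. Thus the form $\int_{O^c}|\nabla f|^2$ has trace $\varphi\dim\mathcal T_t$ on $\mathcal T_t$. At most $2\varphi\dim\mathcal T_t$ of its eigenvalues are at least $1/2$.

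Apply Lemma 3 to the chain $(\mathcal T_t)_{t>0}$ and the form $\int_O|\nabla f|^2-\|f\|^2/2$. We obtain a subspace $U$, of dimension $1\le r\le m$, such that
$$\int_O|\nabla f|^2\ge\frac{\|f\|^2}2\quad(f\in U),\qquad \dim(U\cap\mathcal T_t)\ge(1-2\varphi_0)\dim\mathcal T_t.\tag{14}$$

We now bound $\det(\Sigma|_U)$, using $\sum_{\Lambda_K}\log(K/|k|)\le CK^d\le CN$. By interlacing, the eigenvalues greater than one contribute at most $\sum_k\log^+\tilde s(k)\le CN$ to its logarithm. By (14) and the min-max principle, at least $(1-2\varphi_0)\dim\mathcal T_t$ eigenvalues are at most $t$. Integrating against $dt/t$ over $(0,1)$ gives
$$\begin{aligned}\log\det(\Sigma|_U)&\le CN-(1-2\varphi_0)\sum_{k\in\Lambda_K}\log^+\frac1{\tilde s(k)}\\&\le C'N-2(1-2\varphi_0)N\log\mathcal G_K.\end{aligned}$$

The projection of the ellipsoid (13) onto $U$ is
$$\mathcal E=\{f\in U:\langle(\Sigma|_U)^{-1}f,f\rangle\le CN\}.$$
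Its volume satisfies
$$\operatorname{vol}(\mathcal E)\le(CN/r)^{r/2}\det(\Sigma|_U)^{1/2}\le C^N\mathcal G_K^{-(1-2\varphi_0)N}.\tag{15}$$

**Step 4: The probability bound.** By (12) and (14), all $r$ singular values of $\Pi_UD\Psi(0)$ are at least $1/\sqrt2-1/10>3/5$. Let $V$ be the orthogonal complement of its kernel. The cube $\mathcal C$ is convex, so (12) implies
$$\|\Pi_U\Psi(u)-\Pi_U\Psi(u')\|\ge\frac12\|u-u'\|$$
whenever $u,u'\in\mathcal C$ and $u-u'\in V$.

On each translate of $V$, the set of $u\in\mathcal C$ with $\Pi_U\Psi(u)\in\mathcal E$ therefore has volume at most $2^r\operatorname{vol}(\mathcal E)$. The projection of $\mathcal C$ onto $V^\perp$ has volume at most $2^{dB}$. Indeed, the zonotope volume formula expresses it as a sum of at most $2^{dB}$ absolute determinants, each at most one.

By Fubini's theorem, the conditional probability of the event is at most $2^{r+dB}\operatorname{vol}(\mathcal E)$. Apply (15) and average over the conditioning. ∎

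## E Proof of Theorem 2

We first bound the expected fraction of empty cubes. Fix a nonzero real Schwartz function $g$ with compactly supported Fourier transform. Choose $L$ so large that
$$h_0(x)=(L^2-|x|^2)g(x)^2$$
has positive integral. Periodize $h_0(4Lb\,x)$ and normalize its integral to one. The resulting trigonometric polynomial $h$ has frequencies in $|k|\le C_2b$ and satisfies $|\hat h|\le C$. It is nonpositive at distance at least $1/(4b)$ from the origin.

Choose $c_0$ small enough that $C_2b\le n/4$ and $b<n/(2\sqrt d)$. If $x$ lies in the concentric cube of half the side inside an empty cube, then $\sum_jh(x-x_j)\le0$. The mean of this sum over $\mathbb T^d$ is $N$, so Parseval's identity gives
$$2^{-d}\varphi(X)N^2\le C\sum_{0<|k|\le C_2b}|S(k)|^2.$$
Since $P\le1$ on $\Lambda$, we obtain $\mathbb E\varphi(X)\le C_3(K/n)^d$. Set $\varphi_0=4C_3(K/n)^d$, and decrease $c_0$ so that $\varphi_0\le1/4$. If the sampler is space-filling, no cube is empty because $b<n/(2\sqrt d)$. In that case we take $\varphi_0=0$.

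By Markov's inequality, with probability at least $1/4$ the sampler satisfies all three of
$$T\le4\lambda N,\qquad \sum_{k\in\Lambda_K}\frac{|S(k)|^2}{Ns(k)}\le4|\Lambda_K|,\qquad \varphi(X)\le\varphi_0.$$
When this happens, some $N$-subset of the first $\lfloor4\lambda N\rfloor$ points of the sequence satisfies the event of Lemma 2. Each fixed subset of indices gives $N$ independent uniform points, and there are at most $(4e\lambda)^N$ such subsets. Therefore
$$\frac14\le(4e\lambda)^N\,C^N\,\mathcal G_K^{-(1-2\varphi_0)N}.$$
Taking $N$-th roots proves both assertions. ∎
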